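# Size Lower Bounds for Monotone Affine Variational Inequalities over Semidefinite-Representable Sets, with Applications to Lipschitz Networks and Parity Equations

Claude

*Autonomous unpublished manuscript*

This article asks how large a monotone affine variational inequality must be to reproduce a given monotone operator, when auxiliary variables are allowed and the constraint set is polyhedral or semidefinite representable. For infinitely many $n$, we exhibit a well-conditioned, piecewise affine operator on $\Re^n$ whose resolvent is computable in polynomial time. Every such model that matches this resolvent on $\{-1,1\}^n$ to within $c\sqrt n$, for a small constant $c$, has size $\exp(\Omega(n^{2/5}))$. The proof shows that adding noise to a bounded positive semidefinite matrix function brings it exponentially close, in mean square, to a sum of squares of low degree. The same result gives depth-independent size bounds for networks whose Lipschitz constants are certified by spectral norms or by the standard semidefinite test. It also shows that semidefinite relaxations need size $\exp(\Omega(n^{2/5}))$ to improve by a constant on the ratio $1/2$ for three-variable parity equations.

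*Subject classifications:* Programming.
*Other key words:* Complementarity, extended formulations, semidefinite programming.

---

Given a positive semidefinite, possibly asymmetric $p\times p$ matrix $M$, a vector $q$, and a closed convex set $\mathcal B\subseteq\Re^p$, the *monotone affine variational inequality* asks for a point $v$ with
$$0\in Mv+q+N_{\mathcal B}(v), \tag{1}$$
where $N_{\mathcal B}$ is the normal cone operator. Write $v=(x,z)$, with $x\in\Re^n$ visible and $z$ auxiliary. Eliminating $z$ leaves the monotone operator
$$T=\{(x,y)\mid (y,0)\in M(x,z)+q+N_{\mathcal B}(x,z)\text{ for some }z\}. \tag{2}$$
We call $(M,q,\mathcal B)$ a *model* of $T$.

Throughout, $\mathcal B$ is assumed to have a *lift of order* $k$. This means that it is an affine image of a set $\{v\mid A(v)\succeq0\}$, where $A$ is an affine map into the symmetric $k\times k$ matrices. A polyhedron described by $k$ inequalities and any number of equations has such a lift. The *size* of the model is $p+k$.

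Eckstein and Ferris [5] treat (1) through the correspondence between monotone operators and nonexpansive mappings. For complementarity problems, their algorithms are assembled from affine nonexpansive maps, absolute values, and averages. Their optimal control application illustrates how much can be expressed by adding variables to (1). It is natural to ask whether these ingredients suffice. Does every well-conditioned monotone operator that is easy to evaluate have a small model, at least approximately?

We show that the answer is no, even at a fixed relative accuracy. The obstruction is general: the mean output of the resolvent of a small model barely changes when a uniformly random input from $\{-1,1\}^n$ is replaced by one whose coordinates are only $K$-wise independent, for $K$ large.

Section 1 reviews semidefinite factorizations and shows that a model yields one. This adapts the method of Yannakakis [23] and its semidefinite form [8, 10].

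Section 2 contains the main argument. The closest earlier work is that of Lee, Raghavendra, and Steurer [15], who used entropy to replace semidefinite factors by squares of low degree. Their bounds are stretched exponential for exact formulations, but only quasi-polynomial for constant-factor approximation. Stretched-exponential approximation bounds for *linear* programs appear in [14] and [4]. Our new step uses noise to split off an approximate sum of squares while leaving a *positive semidefinite* remainder of half the mass. The step can therefore be repeated, and the error falls geometrically.

Section 3 gives three applications. The first is the lower bound for models. The second concerns Lipschitz-constrained networks, which were recently shown to be universal approximators [9, 18]. We exhibit a 1-Lipschitz function that has a polynomial-size ordinary network, but no small approximating network with a good certificate of the usual kinds. Hertrich and Loho [12] obtained bounds for monotone and input-convex networks from extension complexity; we impose no sign conditions on the weights. The third application extends the sum-of-squares lower bounds for parity equations [11, 20] to arbitrary semidefinite relaxations of stretched-exponential size. The best earlier bound known to us for such relaxations is the quasi-polynomial one of [15].

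Section 4 lists some remaining questions.

## 1. Summary of Factorization Theory for Monotone Operators

### 1.1 Semidefinite Factorizations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\log$ for the logarithm to base 2.

A *kernel* is a real function $S$ on a product of two sets. Its *semidefinite rank* $\operatorname{rk}S$ is the least $r$ for which
$$S(x,w)=\operatorname{tr}F(x)G(w)$$
with $F(x)$ and $G(w)$ symmetric positive semidefinite $r\times r$ matrices. If there is no such $r$, the rank is infinite. No regularity is required of $F$ or $G$.

The following facts are known. Statement 3 is from [8, 10], and Statement 4 is a form of the rescaling in [3].

**Proposition 1.**

1. *Semidefinite rank is subadditive. It does not increase under multiplication by a nonnegative constant, exchange of the arguments, or a substitution in either argument.*
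2. *If $a$ and $b$ take values in $\Re^m$, the kernel $\|a(x)-b(w)\|^2$ has rank at most $m+1$.*
3. *If $\mathcal B$ has a lift of order $k$, and each $\alpha_w$ is an affine function that is nonnegative on $\mathcal B$, then the kernel $\alpha_w(v)$, $v\in\mathcal B$, has rank at most $k+1$.*
4. *A kernel on finite sets with $0\le S\le1$ and $\operatorname{rk}S\le r$ has an $r\times r$ factorization with $\operatorname{tr}F(x)\le r$ and $G(w)\preceq I$.*

*Proof.* For sums, use block-diagonal factors. The rest of Statement 1 is immediate. For Statement 2, take
$$F=\begin{bmatrix}1&a^\top\\a&aa^\top\end{bmatrix},\qquad G=\begin{bmatrix}\|b\|^2&-b^\top\\-b&I\end{bmatrix}.$$

In Statement 3, we may choose preimages and assume $\mathcal B=\{v\mid A(v)\succeq0\}\neq\varnothing$. Let $v_0$ lie in its relative interior. Then $\ker A(v_0)\subseteq\ker A(v)$ for all $v$ in $\mathcal B$, and hence in its affine hull. Let $A'$ be the compression of $A$ to the range of $A(v_0)$. Within the affine hull, $A'(v)\succeq0$ is a strictly feasible description of $\mathcal B$. Semidefinite duality gives $\alpha_w(v)=\gamma_w+\operatorname{tr}A'(v)G_w$ there, with $\gamma_w\ge0$ and $G_w\succeq0$.

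For Statement 4, assume $S\neq0$ and compress all factors to the range of $\sum_wG(w)$. Let $\bar G$ maximize the determinant over the convex hull of the $G(w)$. After a congruence, $\bar G=I$. First-order optimality gives $\operatorname{tr}G(w)\le r$, while $\operatorname{tr}F(x)=\operatorname{tr}F(x)\bar G\le1$. Replace $F,G$ by $rF,G/r$, and pad with zeroes. ∎

### 1.2 Models and Nonexpansive Mappings

Following [5, 17], associate with a monotone operator $T$ the nonexpansive mapping
$$\mathcal N[T]=\{(x+y,\,x-y)\mid(x,y)\in T\}=2(I+T)^{-1}-I.$$
Every nonexpansive mapping of $\Re^n$ into itself arises in this way from a maximal monotone $T$.

For any mapping $N$ between subsets of Euclidean spaces, define
$$D_N(u,u')\doteq\|u-u'\|^2-\|N(u)-N(u')\|^2,\qquad\kappa(N)\doteq\operatorname{rk}D_N.$$
Nonexpansiveness says that $D_N\ge0$, and $\kappa(N)$ measures the size of a certificate of this inequality.

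**Proposition 2.** *If $T$ has a model of size $s$, then $\kappa(\mathcal N[T])\le2s+2$.*

*Proof.* For each $(x,y)\in T$, choose $v=(x,z)$ as in (2), and let $a=(y,0)-Mv-q\in N_{\mathcal B}(v)$. Let $R$ be the square root of $\frac12(M+M^\top)$. For any two points of $T$,
$$\langle x-x',y-y'\rangle=\|Rv-Rv'\|^2+\langle a,v-v'\rangle+\langle a',v'-v\rangle.$$
The first term has rank at most $p+1$. The second is affine in $v'$ and nonnegative on $\mathcal B$, so it has rank at most $k+1$. By symmetry, so does the third. Finally,
$$D_{\mathcal N[T]}(x+y,x'+y')=4\langle x-x',y-y'\rangle,$$
and $p+2k+3\le2s+2$. ∎

The operations used in splitting methods increase $\kappa$ only additively. The identity $D_{N_1\circ N_2}(u,u')=D_{N_2}(u,u')+D_{N_1}(N_2(u),N_2(u'))$ gives
$$\kappa(N_1\circ N_2)\le\kappa(N_1)+\kappa(N_2). \tag{3}$$
For $0\le\lambda\le1$, the kernel of the relaxation $\lambda N+(1-\lambda)I$ on $\Re^n$ is
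$$\lambda D_N(u,u')+\lambda(1-\lambda)\|(u-N(u))-(u'-N(u'))\|^2,$$
which has rank at most $\kappa(N)+n+1$. A lower bound on $\kappa$ therefore applies both to models and to finite runs of Douglas–Rachford or Peaceman–Rachford iterations built from them.

## 2. Relating Semidefinite Factorizations to Bounded Independence

### 2.1 Noise and Sums of Squares

Let $Q=\{-1,1\}^n$, and let $\mathbb E$ denote the uniform average over $Q$. A vector- or matrix-valued function on $Q$ has a unique expansion
$$Y(x)=\sum_{U\subseteq\{1,\dots,n\}}\hat Y_Ux^U,\qquad x^U=\prod_{i\in U}x_i,$$
which we also use to evaluate $Y$ off $Q$; see [19] for background. Define
$$\|Y\|_j=(\mathbb E\|Y\|^j)^{1/j},\qquad\operatorname{Inf}(Y)=\sum_U|U|\,\|\hat Y_U\|^2,\qquad(P_\theta Y)(x)=Y(\theta x).$$
For $0\le\theta\le1$, the value $(P_\theta Y)(x)$ is the expectation of $Y(w)$ when the signs $w_i$ are independent with means $\theta x_i$. Thus $P_\theta$ preserves means and semidefinite inequalities, and does not increase $\|\cdot\|_2$. Also, $P_\theta P_{\theta'}=P_{\theta\theta'}$.

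Fix $r$. Let $\Sigma_d$ consist of the functions $Z^\top Z$ on $Q$, where $Z$ is a matrix polynomial of degree at most $d$ with $r$ columns and any number of rows. Stacking rows shows that $\Sigma_d$ is a convex cone. It is invariant under sign changes of the variables, and hence is mapped into itself by $P_\theta$ for $0\le\theta\le1$.

We need two lemmas. The first is a matrix form of the entropy dissipation argument associated with Stroock and Varopoulos.

**Lemma 3.** *Let $G$ be a symmetric $r\times r$ matrix function on $Q$, with $0\preceq G\preceq I$ and $\tau=\mathbb E\operatorname{tr}G>0$. For each $t>0$, there is some $s\in[0,t]$ such that the pointwise square root $Y_s=(P_{e^{-s}}G)^{1/2}$ satisfies*
$$\operatorname{Inf}(Y_s)\le\frac{\tau\ln(r/\tau)}{4t}.$$

*Proof.* We may assume $G\succ0$. The general case follows by considering $(1-\delta)G+\delta I$, letting $\delta\to0$, and using compactness of $[0,t]$.

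For $a,b>0$, the Cauchy–Schwarz inequality applied to $\int_b^au^{-1/2}\,du$ gives $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$. Let $A,B\succ0$ have orthonormal eigenvectors $e_i,f_j$. Sum the scalar inequality over their pairs of eigenvalues, with weights $\langle e_i,f_j\rangle^2$, to obtain
$$\operatorname{tr}(A-B)(\ln A-\ln B)\ge4\|A^{1/2}-B^{1/2}\|^2. \tag{4}$$

Put $G_s=P_{e^{-s}}G$ and $h(s)=\mathbb E\operatorname{tr}G_s\ln G_s$. Writing $x^i$ for $x$ with its $i$th sign reversed, we have
$$\frac d{ds}G_s(x)=-\frac12\sum_i\big(G_s(x)-G_s(x^i)\big).$$
Differentiate $h$, symmetrize over $x$ and $x^i$, and apply (4):
$$\begin{aligned}
h'(s)&=-\frac14\sum_i\mathbb E\operatorname{tr}\big(G_s(x)-G_s(x^i)\big)\big(\ln G_s(x)-\ln G_s(x^i)\big)\\
&\le-\sum_i\mathbb E\|Y_s(x)-Y_s(x^i)\|^2=-4\operatorname{Inf}(Y_s).
\end{aligned}$$
Now $h(0)\le0$ because $G\preceq I$. Jensen's inequality for the eigenvalues gives $h(t)\ge\tau\ln(\tau/r)$. Integrating over $[0,t]$ proves the claim. ∎

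We shall be squaring polynomial approximations, so we need them to be accurate in $\|\cdot\|_4$. Simple truncation of the expansion does not provide this. The next lemma uses the conformal mapping method of Eskenazis and Ivanisvili [6]; see also [16], and [22] for the two-point inequality. We include a proof of the version needed here.

**Lemma 4.** *Let $W$ map $Q$ into a Euclidean space, let $0<\beta<1$, and let $d\ge1$ be an integer. There is a polynomial $Z$ of degree at most $d$ with*
$$\|P_\beta W-Z\|_4\le\exp\left(-2d\Big(\frac{1-\beta}{1+\beta}\Big)^{3/2}\right)\|W\|_4.$$

*Proof.* Let $\mathcal D=\{z\in\mathbb C\mid|1-z^2|<2(1-|z|^2)\}$. We first show that
$$\|P_zW\|_4\le\|W\|_4\qquad\forall z\in\mathcal D. \tag{5}$$
For complex vectors $a,b$ and $\omega=a^*b$, the average of $\|a\pm zb\|^4$ is
$$(\|a\|^2+|z|^2\|b\|^2)^2+4(\operatorname{Re}z\omega)^2.$$
Compared with its value at $z=1$, the first term is smaller by at least $2(1-|z|^2)|\omega|^2$. The second changes by
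$$2(|z|^2-1)|\omega|^2+2\operatorname{Re}\big((z^2-1)\omega^2\big)\le2(1-|z|^2)|\omega|^2.$$
This proves (5) in one variable. Applying it to one coordinate at a time proves it in general.

Set $\zeta=(1+z)/(1-z)$. Because $\operatorname{Re}\zeta/|\zeta|=(1-|z|^2)/|1-z^2|$, the domain $\mathcal D$ corresponds to the sector $|\arg\zeta|<\pi/3$. Therefore
$$\varphi(z)=\frac{\zeta^{3/2}-1}{\zeta^{3/2}+1}$$
maps $\mathcal D$ conformally onto the unit disc, with $\varphi(0)=0$.

By duality, the distance from $P_\beta W$ to the polynomials of degree at most $d$ equals $\mathbb E\langle g,P_\beta W\rangle$ for some real $g$ that is orthogonal to them and has $\|g\|_{4/3}\le1$. The polynomial
$$\psi(z)=\sum_Uz^{|U|}\langle\hat g_U,\hat W_U\rangle$$
vanishes to order greater than $d$ at zero. By (5) and Hölder's inequality, $|\psi|\le\|W\|_4$ on $\mathcal D$. The Schwarz lemma gives $|\psi(\beta)|\le\varphi(\beta)^d\|W\|_4$. Finally, $\varphi(\beta)=(1-u)/(1+u)\le e^{-2u}$, where $u=((1-\beta)/(1+\beta))^{3/2}$. ∎

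The two lemmas are linked by an identity. Let $\partial_J$ denote differentiation in each variable indexed by $J$. Taylor's formula for a multilinear polynomial reads
$$Y(w)=\sum_J(\partial_JY)(\theta x)\prod_{i\in J}(w_i-\theta x_i).$$
When the $w_i$ are independent signs with means $\theta x_i$, the products are orthogonal and have second moments $(1-\theta^2)^{|J|}$. Hence, for $x\in Q$ and $0<\theta<1$,
$$P_\theta(Y^\top Y)(x)=\sum_J(1-\theta^2)^{|J|}\,(\partial_JY)(\theta x)^\top(\partial_JY)(\theta x). \tag{6}$$
Moreover, $\mathbb E\|(\partial_JY)(\theta x)\|^2=\sum_{U\supseteq J}\theta^{2|U\setminus J|}\|\hat Y_U\|^2$. The formula for the mean of a binomial distribution then gives
$$\sum_J|J|\,(1-\theta^2)^{|J|}\,\mathbb E\|(\partial_JY)(\theta x)\|^2=(1-\theta^2)\operatorname{Inf}(Y). \tag{7}$$

Every term in (6) is positive semidefinite. We will use Lemma 3 to show that the terms with large $J$ carry at most half the trace, and Lemma 4 to approximate the others. The resulting bound does not involve $n$.

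**Proposition 5.** *Let $G$ be a symmetric $r\times r$ matrix function on $Q$ with $0\preceq G\preceq I$. Let $0<\epsilon\le1$, and let $\ell\ge1$ and $d\ge32\,\ell^{5/2}\epsilon^{-3/2}$ be integers. Then some $H\in\Sigma_d$ satisfies*
$$\|P_{1-\epsilon}G-H\|_2\le2r\,2^{-\ell/2}.$$

*Proof.* Put $t=\epsilon/(2\ell)$ and $\theta=e^{-t}$. We claim that every $G$ with $0\preceq G\preceq I$ and $\tau=\mathbb E\operatorname{tr}G$ admits a decomposition $P_{\theta^2}G=H+E+R$ such that
$$H\in\Sigma_d,\qquad\|E\|_2\le3r\,5^{-\ell},\qquad0\preceq R\preceq I,\qquad\mathbb E\operatorname{tr}R\le\max\{\tau/2,\ r2^{-\ell}\}. \tag{8}$$

If $\tau\le r2^{-\ell}$, take $H=E=0$. Otherwise $\ln(r/\tau)\le\ell$. Lemma 3 then gives $s\in[0,t]$ and $Y$ with
$$Y^\top Y=P_{e^{-s}}G\preceq I,\qquad\operatorname{Inf}(Y)\le\frac{\tau\ell}{4t}.$$
Form $V(x)$ by stacking the matrices $(1-\theta^2)^{|J|/2}(\partial_JY)(\theta x)$ with $|J|\le\ell$. Let $R_0$ be the sum of the terms in (6) with $|J|>\ell$. Then
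$$P_{\theta e^{-s}}G=V^\top V+R_0, \tag{9}$$
and both summands lie between $0$ and $I$. By (7) and $1-\theta^2\le2t$,
$$\mathbb E\operatorname{tr}R_0\le\frac{2t\operatorname{Inf}(Y)}{\ell}\le\frac\tau2.$$

To approximate $V$, let $\beta=\sqrt\theta$. Form $W(x)$ by stacking $(1-\theta^2)^{|J|/2}(\partial_JY)(\beta x)$ for $|J|\le\ell$, so that $V=P_\beta W$. Since $1-\theta^2\le2(1-\beta^2)$, identity (6) with $\beta$ in place of $\theta$ gives
$$W^\top W\preceq2^\ell P_\beta(Y^\top Y)\preceq2^\ell I.$$
Thus $\|W\|_4\le2^{\ell/2}\sqrt r$. Also,
$$\frac{1-\beta}{1+\beta}=\tanh\frac t4\ge\frac t5=\frac\epsilon{10\ell},\qquad d\Big(\frac\epsilon{10\ell}\Big)^{3/2}\ge\ell.$$
Lemma 4 supplies $Z$ of degree at most $d$ with
$$\|V-Z\|_4\le e^{-2\ell}2^{\ell/2}\sqrt r\le5^{-\ell}\sqrt r.$$
As $\|V\|_4\le\sqrt r$, it follows that
$$\|V^\top V-Z^\top Z\|_2\le\|V-Z\|_4\big(\|V\|_4+\|Z\|_4\big)\le3r\,5^{-\ell}.$$
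Applying $P_{e^{-(t-s)}}$ to (9) now proves (8).

Use (8) $\ell$ times, first on $G$ and then on each successive remainder. At every stage, apply $P_{\theta^2}$ to the sums of squares and errors already produced. Because $\theta^{2\ell}=e^{-\epsilon}$ and initially $\tau\le r$, we obtain $P_{e^{-\epsilon}}G=H+E+R$ with
$$H\in\Sigma_d,\qquad\|E\|_2\le3\ell r\,5^{-\ell},\qquad\|R\|_2^2\le\mathbb E\operatorname{tr}R\le r2^{-\ell}.$$
Since $3\ell\,5^{-\ell}\le2^{-\ell/2}$, we have $\|E+R\|_2\le2r2^{-\ell/2}$. Finally, apply $P_{(1-\epsilon)e^\epsilon}$, noting that $0\le(1-\epsilon)e^\epsilon\le1$. ∎

### 2.2 A Signed Coupling

For an integer $1\le K\le n$, a probability distribution $\mu$ on $Q$ is *$K$-wise independent* if $\mathbb E_\mu x^U=0$ whenever $1\le|U|\le K$. Such a distribution can be supported on a set that is far from almost every point of $Q$. Nevertheless, kernels of small rank behave as though it could be coupled closely to the uniform distribution.

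We define the coupling by truncating a likelihood ratio. This is the pseudo-calibration recipe of [2], which was applied to linear programs in [4].

**Proposition 6.** *Let $\mu$ be $K$-wise independent with support $X$. Suppose that $0<\epsilon\le1$, that $r\ge2$ is an integer, and that*
$$K\ge2^{15}\epsilon^{-3/2}(\log r)^{5/2}. \tag{10}$$
*There is a linear functional $\Lambda$ on kernels $S(x,w)$, $(x,w)\in X\times Q$, with the following properties.*

1. *For all functions $f,g$ and all $i$,*
$$\Lambda(f(x))=\mathbb E_\mu f,\qquad\Lambda(g(w))=\mathbb Eg,\qquad\Lambda(x_ig(w))=(1-\epsilon)\,\mathbb E[w_ig(w)].$$
2. *If $\operatorname{rk}S\le r$, then $\Lambda(S)\ge-r^{-1}\max S$.*

*Proof.* Let $d=\lfloor K/4\rfloor$ and $\ell=\lceil8\log r\rceil\le9\log r$. Since $32\cdot9^{5/2}=7776<2^{13}-1$, condition (10) implies $d\ge32\,\ell^{5/2}\epsilon^{-3/2}$. Define
$$L(x,w)=\sum_{|U|\le2d}(1-\epsilon)^{|U|}x^Uw^U,\qquad\Lambda(S)=\mathbb E_{x\sim\mu}\mathbb E_w\,L(x,w)S(x,w).$$
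Statement 1 follows from
$$\mathbb E_wL=1,\qquad\mathbb E_{x\sim\mu}L=1,\qquad\mathbb E_{x\sim\mu}[x_iL]=(1-\epsilon)w_i.$$
The last two identities hold because $2d+1\le K$.

For Statement 2, normalize so that $\max S=1$, and choose $F,G$ as in Statement 4 of Proposition 1. The function $A(x)=\mathbb E_wL(x,w)G(w)$ is the part of $P_{1-\epsilon}G$ of degree at most $2d$. Take $H$ from Proposition 5. Since $H$ has degree at most $2d$, the difference $A-H$ is an orthogonal projection of $P_{1-\epsilon}G-H$. Therefore
$$\|A-H\|_2\le2r2^{-\ell/2}\le2r^{-3}.$$
The scalar function $\|A(x)-H(x)\|^2$ has degree at most $4d\le K$. Its mean under $\mu$ thus equals its uniform mean. Using $F,H\succeq0$ and $\|F\|\le\operatorname{tr}F\le r$, we conclude that
$$\Lambda(S)=\mathbb E_\mu\operatorname{tr}FA\ge\mathbb E_\mu\operatorname{tr}F(A-H)\ge-r\cdot2r^{-3}\ge-r^{-1}.\qquad∎$$

We now apply the coupling to nonexpansive mappings.

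**Proposition 7.** *Let $N:Q\to\Re^m$, let $\mu$ be $K$-wise independent, and let $r\ge\max\{n,\kappa(N)+m+1\}$ be an integer. Then*
$$\|\mathbb E_\mu N-\mathbb EN\|\le64\sqrt n\,\frac{(\log r)^{5/6}}{K^{1/3}}. \tag{11}$$
*In particular, (11) holds with $r=3s+3$ for $N=\mathcal N[T]$, whenever $T$ has a model of size $s$ and its resolvent is defined on $Q$.*

*Proof.* Let $b=\mathbb E_\mu N-\mathbb EN$ and $\epsilon=2^{10}(\log r)^{5/3}K^{-2/3}$. We must show that $\|b\|^2\le4n\epsilon$. Nonexpansiveness gives $\|b\|\le2\sqrt n$, so we may assume $\epsilon\le1$. Then (10) holds with equality.

Consider the kernel
$$\begin{aligned}
S(x,w)&=D_N(x,w)+\|N(x)-N(w)-b\|^2\\
&=\|x-w\|^2-2\langle b,N(x)-N(w)\rangle+\|b\|^2.
\end{aligned}$$
The first expression shows that $\operatorname{rk}S\le r$. The second shows that $S\le16n$ and, by Statement 1 of Proposition 6, that $\Lambda(S)=2n\epsilon-\|b\|^2$. Statement 2 gives
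$$\|b\|^2\le2n\epsilon+16n/r\le3n\epsilon,$$
where the last step uses $r\ge n\ge K$. The assertion about models follows from Proposition 2 and $m=n\le s$. ∎

## 3. Applications

### 3.1 A Well-Conditioned Operator with No Small Model

We need an easily computed nonexpansive function whose mean distinguishes a $K$-wise independent distribution from the uniform one. Error-correcting codes supply it. We use the following result of Guruswami, presented in [21]; Holmgren and Wein [13] used the same codes to separate efficient algorithms from low-degree tests.

> There is a constant $a>0$ such that, for infinitely many $n$, there is a binary linear code of length $n$ with dual distance greater than $an$, which can be constructed, and uniquely decoded from up to $an$ errors, in polynomial time.

Regard such a code as a set $C\subset Q$. The dual distance condition says that the uniform distribution $\mu$ on $C$ is $\lfloor an\rfloor$-wise independent. Let $\operatorname{dist}_1$ denote distance in the $\ell_1$ norm, and define
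$$f(u)=\frac1{\sqrt n}\min\Big\{\operatorname{dist}_1(u,C),\ \frac{an}2\Big\},\qquad u\in\Re^n. \tag{12}$$

**Lemma 8.** *The function $f$ is piecewise affine and nonexpansive. For large $n$, it satisfies $\mathbb E_\mu f=0$ and $\mathbb Ef\ge a\sqrt n/4$. It is computable in polynomial time, and exactly by a ReLU network of polynomial size.*

*Proof.* The first assertion follows by comparing the $\ell_1$ and Euclidean norms, and $f$ clearly vanishes on $C$.

On $Q$, we have $f=a\sqrt n/2$ except within Hamming distance $an/4$ of $C$. The Hamming balls of radius $\lfloor an\rfloor$ about the codewords are disjoint, so this radius is less than $n/2$. For large $n$, each such ball has at least twice as many points as the concentric ball of radius $an/4$. Thus $f=a\sqrt n/2$ on at least half of $Q$.

For the last assertion, take polynomial-size Boolean circuits $\Psi$ for decoding and $\chi$ for membership in $C$, with $+1$ representing truth. Extend them to $[-1,1]^n$ by interpreting their gates as minimum, maximum, and negation. Put
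$$\pi(v)=\sum_i(1-|v_i|)+2n(1-\chi(v)).$$
Then $\pi=0$ on $C$. We claim that $\pi(v)\ge\operatorname{dist}_1(v,C)$ on $[-1,1]^n$. By continuity, assume that no $v_i$ is zero. If $\operatorname{sign}v\in C$, the first term suffices. Otherwise $\chi(v)<0$, because the gates commute with taking signs, and the second term suffices.

Choose $n+1$ disjoint open intervals in $[-\frac12,\frac12]$. Let $\sigma_j$ rise linearly from $-1$ to $1$ across the $j$th interval and be constant on either side. Apply it coordinatewise, and set $v^j=\Psi(\sigma_j(u))$. We claim that
$$\sqrt n\,f(u)=\min\Big\{\frac{an}2,\ \min_j\big(\operatorname{dist}_1(u,v^j)+\pi(v^j)\big)\Big\}.$$
Every term of the inner minimum is at least $\operatorname{dist}_1(u,C)$. For some $j$, no coordinate of $u$ lies in the $j$th interval, so $\sigma_j(u)\in Q$. Each disagreement between $\sigma_j(u)$ and a codeword nearest to $u$ contributes at least $\frac12$ to $\operatorname{dist}_1(u,C)$. If that distance is below $an/2$, then $v^j$ is that codeword. This proves the formula, which uses polynomially many affine operations, minima, and maxima. ∎

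Let $N_0(u)=\frac12f(u)e_1$, where $e_1$ is the first coordinate vector, and define $T_0$ by $\mathcal N[T_0]=N_0$. Then $T_0$ is maximal monotone and piecewise affine, and its resolvent $\frac12(I+N_0)$ is computable in polynomial time.

Since $N_0$ is a contraction with factor $\frac12$, any two points of $T_0$, with $u=x+y$ and $u'=x'+y'$, satisfy
$$\tfrac14\|u-u'\|\le\|x-x'\|,\ \|y-y'\|\le\tfrac34\|u-u'\|,\qquad\langle x-x',y-y'\rangle\ge\tfrac3{16}\|u-u'\|^2.$$
Hence $T_0$ is strongly monotone with modulus $\frac13$ and Lipschitz with modulus 3.

**Proposition 9.** *There is a constant $c>0$ with the following property for all sufficiently large code lengths $n$. Suppose that $T$ has a model (2) of size $s$, that its resolvent is defined on $Q$, and that*
$$\|(I+T)^{-1}(u)-(I+T_0)^{-1}(u)\|\le\frac a{64}\|u\|\qquad\forall u\in Q.$$
*Then $s\ge\exp(cn^{2/5})$.*

*Proof.* On $Q$, the mapping $N=\mathcal N[T]$ is within $a\sqrt n/32$ of $N_0$. Lemma 8 gives
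$$\|\mathbb E_\mu N-\mathbb EN\|\ge\frac{a\sqrt n}8-\frac{a\sqrt n}{16}=\frac{a\sqrt n}{16}.$$
By Proposition 7, $\log(3s+3)\ge(a/1024)^{6/5}\lfloor an\rfloor^{2/5}$. ∎

The discretized control problems of [5] with box constraints are models whose size is at most three times their number of variables. Proposition 9 therefore bounds from below the product of their horizon and stage dimension, whichever variables are designated as visible.

### 3.2 Networks with Certified Lipschitz Constants

Consider a network $g:\Re^n\to\Re$ of any depth, with $s$ units including its inputs. We call $L>0$ a *certified constant* for $g$ in either of the following cases.

(i) The network alternates affine maps with layers of absolute values, ReLU units, or MaxMin units [1], and $L$ is the product of the spectral norms of its weight matrices.

(ii) The network has ReLU units $h_i=z_i^+$, and $L$ passes the semidefinite test of [7] with diagonal multipliers. That is, for some square matrix $R$ and some $\lambda_i\ge0$, all pairs of inputs satisfy
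$$L^2\|u-u'\|^2-(g(u)-g(u'))^2=\|R(u-u',h-h')\|^2+\sum_i\lambda_i(h_i-h_i')\big((z_i-h_i)-(z_i'-h_i')\big).$$

Write $z=z^+-z^-$, with $z^+$ and $z^-$ the nonnegative parts. The scalar kernel $B(z,z')=z^+z'^-+z^-z'^+$ has rank at most 2. In case (ii), the $i$th summand is $\lambda_iB(z_i,z_i')$, so $\kappa(g/L)\le3s+1$.

In case (i), positive homogeneity of the activations lets us write $g/L$ with all spectral norms at most one. Consider a layer with $p$ inputs.

- An affine layer with matrix $A$ has kernel $\|(I-A^\top A)^{1/2}(u-u')\|^2$, of rank at most $p+1$.
- An absolute value layer has kernel $4\sum_iB(u_i,u_i')$, of rank at most $2p$. A MaxMin layer takes absolute values of some coordinates in a rotated basis, so it obeys the same bound.
- A ReLU layer has kernel $\|u^--u'^-\|^2+2\sum_iB(u_i,u_i')$, of rank at most $3p+1$.

By (3), $\kappa(g/L)\le6s$.

Now suppose that $|g-f|\le a\sqrt n/16$ on $Q$. Then $|\mathbb E_\mu g-\mathbb Eg|\ge a\sqrt n/8$. Applying Proposition 7 to $g/L$, with $r=6s+2$ and $K=\lfloor an\rfloor$, yields the following result.

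**Proposition 10.** *There is a constant $c>0$ such that, for all sufficiently large code lengths $n$, every network with $s$ units that approximates (12) to within $a\sqrt n/16$ on $Q$ satisfies*
$$L\ge\frac{c\,n^{1/3}}{(\log s)^{5/6}}$$
*for each certified constant $L$ of type (i) or (ii). In particular, a bounded certified constant requires $s\ge\exp(\Omega(n^{2/5}))$.*

By Lemma 8, the same function has an exact polynomial-size network whose true Lipschitz constant is at most one. The large size is thus entirely a cost of the certificate.

### 3.3 Semidefinite Relaxations of Parity Equations

Take three groups of $m$ variables with values in $\{-1,1\}$, and a list of $n=\Gamma m$ triples, each containing one variable from each group. For an assignment $\xi$, let $x(\xi)\in Q$ list the products over the triples. Each right-hand side $w\in Q$ defines an instance of MAX-3XOR, in which $\xi$ satisfies the fraction
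$$\operatorname{val}_w(\xi)=\frac12+\frac{\langle x(\xi),w\rangle}{2n}$$
of the equations.

As in [15], a *semidefinite relaxation of order $k$* consists of a set $\mathcal B$ with a lift of order $k$, points $v_\xi\in\mathcal B$, and affine functions $\alpha_w$ such that $\alpha_w(v_\xi)=\operatorname{val}_w(\xi)$. Its value on the instance $w$ is $\sup_{\mathcal B}\alpha_w$. The set $\mathcal B$ and the points $v_\xi$ may depend on the triples, but not on $w$.

**Proposition 11.** *For each $\delta\in(0,\frac14)$, there are constants $\Gamma$ and $c>0$ such that, for all large $m$, some list of $\Gamma m$ triples has the following properties.*

1. *For all but a fraction $e^{-m}$ of the right-hand sides, no assignment satisfies more than a fraction $\frac12+\delta$ of the equations.*
2. *Every semidefinite relaxation of order at most $\exp(cm^{2/5})$ has value greater than $1-\delta$ on all but a fraction $\exp(-cm^{2/5})$ of the right-hand sides.*

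*Proof.* Let $\Gamma=\lceil2/\delta^2\rceil$. For any list, Hoeffding's inequality bounds the exceptional fraction in Statement 1 by $2^{3m}e^{-2\delta^2n}\le e^{-m}$.

We select the list by the usual probabilistic argument. Choose the triples independently and uniformly. A given set of $j$ triples covers every variable an even number of times only if, in each group, its $j$ entries can be matched in equal pairs. This has probability at most $(j/m)^{3j/2}$. With $K=\lfloor m/(3e\Gamma)^2\rfloor$, the expected number of such sets with $1\le j\le K$ is at most
$$\sum_{j=1}^K\Big(\frac{e\Gamma m}j\Big)^j\Big(\frac jm\Big)^{3j/2}\le\sum_{j\ge1}3^{-j}<1.$$
Fix a list with no such set. For uniform $\xi$, the distribution of $x(\xi)$ is then $K$-wise independent.

Set $\epsilon=\delta$, and let $r$ be the largest integer satisfying (10). For large $m$, we have $r\ge\exp(c'm^{2/5})$, where $c'>0$ depends only on $\delta$. Consider a relaxation of order less than $r$, and let $\mathcal W$ be the set of $w$ on which its value is at most $1-\delta$. Define
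$$S(x,w)=\mathbf 1_{\mathcal W}(w)\Big(\frac12-\delta-\frac{\langle x,w\rangle}{2n}\Big).$$
For $w\in\mathcal W$ and $x=x(\xi)$, this is the value at $v_\xi$ of the affine function $1-\delta-\alpha_w$, which is nonnegative on $\mathcal B$. Choosing one $\xi$ for each $x$, we see from Proposition 1 that $\operatorname{rk}S\le r$. Also $0\le S\le1$. Proposition 6 gives
$$-\frac1r\le\Lambda(S)=-\frac\delta2\cdot\frac{|\mathcal W|}{2^n}.$$
Thus $|\mathcal W|/2^n\le2/(\delta r)$, and Statement 2 holds with $c=c'/2$ for large $m$. ∎

## 4. Conclusion

Section 1 showed that a small monotone affine variational inequality over a semidefinite-representable set carries a small certificate of its own monotonicity. Section 2 showed that any such certificate makes the mean of the resolvent nearly insensitive to dependence of high order among the input coordinates. Section 3 used this to separate operators that are easy to evaluate from operators that are easy to model, at fixed relative accuracy and with a bounded condition number.

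We do not claim that the exponent $2/5$ is sharp. It reflects two losses in Proposition 5: the noise is divided among $\ell$ steps, and approximation in $\|\cdot\|_4$ costs the power $3/2$. A version of that proposition with degree $O(\ell)$ for fixed $\epsilon$ would make the size bounds of Section 3 fully exponential. It also remains open whether the factor $n^{1/3}$ in Proposition 10 can be raised to nearly $\sqrt n$.

## References

1. C. ANIL, J. LUCAS, and R. GROSSE, 2019. Sorting Out Lipschitz Function Approximation, *Proceedings of the 36th International Conference on Machine Learning*, 291–301.
2. B. BARAK, S. HOPKINS, J. KELNER, P.K. KOTHARI, A. MOITRA, and A. POTECHIN, 2019. A Nearly Tight Sum-of-Squares Lower Bound for the Planted Clique Problem, *SIAM Journal on Computing 48*, 687–735.
3. J. BRIËT, D. DADUSH, and S. POKUTTA, 2015. On the Existence of 0/1 Polytopes with High Semidefinite Extension Complexity, *Mathematical Programming 153*, 179–199.
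4. J. BROWN-COHEN and P. RAGHAVENDRA, 2020. Extended Formulation Lower Bounds for Refuting Random CSPs, *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.
5. J. ECKSTEIN and M.C. FERRIS, 1998. Operator-Splitting Methods for Monotone Affine Variational Inequalities, with a Parallel Application to Optimal Control, *INFORMS Journal on Computing 10*, 218–235.
6. A. ESKENAZIS and P. IVANISVILI, 2020. Polynomial Inequalities on the Hamming Cube, *Probability Theory and Related Fields 178*, 235–287.
7. M. FAZLYAB, A. ROBEY, H. HASSANI, M. MORARI, and G.J. PAPPAS, 2019. Efficient and Accurate Estimation of Lipschitz Constants for Deep Neural Networks, *Advances in Neural Information Processing Systems 32*.
8. S. FIORINI, S. MASSAR, S. POKUTTA, H.R. TIWARY, and R. DE WOLF, 2015. Exponential Lower Bounds for Polytopes in Combinatorial Optimization, *Journal of the ACM 62*, Article 17.
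9. A. GOUJON, 2026. Universality of Certifiably 1-Lipschitz ReLU Networks, arXiv:2611.37762.
10. J. GOUVEIA, P.A. PARRILO, and R.R. THOMAS, 2013. Lifts of Convex Sets and Cone Factorizations, *Mathematics of Operations Research 38*, 248–264.
11. D. GRIGORIEV, 2001. Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity, *Theoretical Computer Science 259*, 613–622.
12. C. HERTRICH and G. LOHO, 2024. Neural Networks and (Virtual) Extended Formulations, arXiv:2411.03006.
13. J. HOLMGREN and A.S. WEIN, 2021. Counterexamples to the Low-Degree Conjecture, *Proceedings of the 12th Innovations in Theoretical Computer Science Conference*.
14. P.K. KOTHARI, R. MEKA, and P. RAGHAVENDRA, 2017. Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs, *Proceedings of the 49th ACM Symposium on Theory of Computing*, 590–603.
15. J.R. LEE, P. RAGHAVENDRA, and D. STEURER, 2015. Lower Bounds on the Size of Semidefinite Programming Relaxations, *Proceedings of the 47th ACM Symposium on Theory of Computing*, 567–576.
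16. M. MENDEL and A. NAOR, 2014. Nonlinear Spectral Calculus and Super-Expanders, *Publications Mathématiques de l'IHÉS 119*, 1–95.
17. G.J. MINTY, 1962. Monotone (Nonlinear) Operators in Hilbert Space, *Duke Mathematical Journal 29*, 341–346.
18. D. MURARI, T. FURUYA, and C.-B. SCHÖNLIEB, 2026. Universal Approximation by 1-Lipschitz Networks: The Vector-Valued Case, arXiv:2612.03560.
19. R. O'DONNELL, 2014. *Analysis of Boolean Functions*, Cambridge University Press.
20. G. SCHOENEBECK, 2008. Linear Level Lasserre Lower Bounds for Certain k-CSPs, *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 593–602.
21. A. SHPILKA, 2009. Constructions of Low-Degree and Error-Correcting ε-Biased Generators, *Computational Complexity 18*, 495–525.
22. F.B. WEISSLER, 1979. Two-Point Inequalities, the Hermite Semigroup, and the Gauss–Weierstrass Semigroup, *Journal of Functional Analysis 32*, 102–121.
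23. M. YANNAKAKIS, 1991. Expressing Combinatorial Optimization Problems by Linear Programs, *Journal of Computer and System Sciences 43*, 441–466.
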